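# Limits of single variable transformations for negative signomial terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A negative signomial term can be convexified by many different power transformations (PTs). We determine how close these, and all other single variable transformations, can come to the convex envelope on a box with positive bounds. The loss of an underestimator is its largest pointwise ratio to the envelope. For terms with no power in $(0,1)$, the smallest possible loss is found in closed form, and exactly one PT attains it. Let $R$ be the ratio of the largest to the smallest magnitude of the term. If $R$ grows while the corresponding ratios of the individual factors stay bounded, the optimal loss has order $\sqrt R/\ln R$. Using all single variable transformations simultaneously gives the exact order $R^{1/e}/(\ln R)^{1-1/e}$. Lower bounds are also proved for expanded terms, outer transformations and recursive relaxations. All the lower bounds extend to powers in $(0,1)$ at the cost of a factor independent of the dimension.

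**Keywords:** signomial functions; convex underestimators; convex envelope; power transformation; lower bounds

**AMS Subject Classification:** 90C26; 90C30; 26D15

## 1. Introduction

A signomial term can be underestimated by transforming its variables one at a time and interpolating the inverse transformations. For positive terms, Lundell and Westerlund [14] proved that the exponential transformation is tighter than every negative power transformation. For negative terms they used the power transformation (PT), and compared two choices of its powers numerically [14, Example 5.3]. This leaves open which powers are best, whether other functions would do better, and how far the best transformation is from the convex envelope.

The selection of transformations has been studied further in [11,13], and transformations other than powers in [4]. Outer transformations and recursive relaxations of products are compared in [7,18]. The closest quantitative results known to us are those of Adams *et al.* [1], who bound the absolute error of monomial envelopes, and Luedtke *et al.* [12], who show that recursive McCormick relaxations can be much weaker than the convex hull. Neither gives a bound valid for all single variable transformations. Here the optimum over this whole class is found exactly, for every positive box and every negative term with no power in $(0,1)$.

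Section 2 describes the transformations and the measure of tightness, and Section 3 describes some extensions of the technique. The results are proved in Section 4, the main ones being Theorems 4.3 and 4.7. Examples follow in Section 5 and conclusions in Section 6.

## 2. Transformation of negative signomial terms

Consider the term

$$s(\boldsymbol x)=-c\prod_{i=1}^n x_i^{p_i},\qquad c>0,\quad p_i\ne0,\quad x_i\in[\underline x_i,\overline x_i],\quad 0<\underline x_i<\overline x_i .$$

Until Section 4.4 it is assumed that

$$p_i\ge1\ \text{ or }\ p_i<0\qquad\text{for every } i. \tag{1}$$

This covers all integer powers. Put

$$r_i=\overline x_i/\underline x_i,\qquad a_i=|p_i|\ln r_i,\qquad \bar a=\max_i a_i,\qquad A=\sum_i a_i,\qquad R=e^A,$$

so that $R=\max|s|/\min|s|$. For an index set $S$, write $a(S)=\sum_{i\in S}a_i$.

Each $x_i$ is replaced by an affine coordinate $\lambda_i\in[0,1]$, with $\lambda_i=0$ at the endpoint where $x_i^{p_i}$ is smallest. The function $f=|s|/\min|s|$ then equals $e^{a(S)}$ at the vertex with support $S$. Convex underestimators of $s$ correspond to concave overestimators $G$ of $f$, and we work with the latter.

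**DEFINITION 2.1** *Let $C$ be the concave envelope of $f$ on the box. The loss of a concave overestimator $G$ is*

$$\Gamma(G)=\sup_{\lambda\in[0,1]^n}G(\lambda)/C(\lambda).$$

### 2.1 *The envelope*

For a given ordering of the variables, let $A_0=0$ and

$$A_k=a_1+\dots+a_k,\qquad c_k=e^{A_k}-e^{A_{k-1}},\qquad \ell(\lambda)=1+\sum_k c_k\lambda_k .$$

Also define

$$V(\lambda)=\int_0^1 e^{a(\{i:\lambda_i>u\})}\,du .$$

This is the Lovász extension of the vertex values. The next lemma is known [10,20], and its short proof is included.

**LEMMA 2.2** *For every ordering, $V\le\ell$, with equality if $\lambda_1\ge\dots\ge\lambda_n$. Moreover $V\le C$, and under (1), $V=C$.*

*Proof* For every $S$,

$$e^{a(S)}-1=\sum_{k\in S}e^{a(S\cap\{1,\dots,k-1\})}(e^{a_k}-1)\le\sum_{k\in S}c_k,$$

with equality if $S$ is an initial segment. The vertices with supports $\{i:\lambda_i>u\}$, $0<u<1$, have mean $\lambda$. Integration gives the first claim, and Jensen's inequality gives $V\le C$.

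Under (1), $f-\ell$ is convex in each coordinate and nonpositive at the vertices. Thus $f\le\ell$, and hence $C\le\ell$, for every ordering. This gives $C\le V$. ■

If $\lambda_i=e^{-d_i}$ and $M(t)=a(\{i:d_i\le t\})$, then $V(\lambda)=\int_0^\infty e^{M(t)-t}dt$. Since $M\le A$, it follows for $h\ge0$ that

$$M(t)\le t+h\ \text{ on }[0,A]\quad\Longrightarrow\quad V(\lambda)\le(1+A)e^h. \tag{2}$$

### 2.2 *Power transformations and general single variable transformations*

The PT [14, Definition 2.7] sets $x_i=X_i^{Q_i}$, where the weights $w_i=p_iQ_i$ are positive and have sum at most one. It also requires $Q_i\le1$, which is automatic under (1). Interpolating $X_i=x_i^{1/Q_i}$ in one step gives the concave overestimator

$$G_w(\lambda)=\prod_i\bigl(1-\lambda_i+\lambda_ie^{a_i/w_i}\bigr)^{w_i}=\exp\sum_iF(a_i,w_i,\lambda_i),$$

where $F(a,w,t)=w\ln(1-t+te^{a/w})$.

We also allow a zero weight, with $F(a,0,t)=a$. This replaces the factor by its upper bound. Let $W=\{w\ge0:\sum_iw_i\le1\}$. Zero weights do not change $\inf_wG_w(\lambda)$, as is seen by letting $(1-\varepsilon)w_i+\varepsilon/n$ tend to $w_i$.

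For $w>0$, $F$ is the perspective of the convex function $z\mapsto\ln(1-t+te^z)$, which vanishes at zero, and $F\le a$. Consequently $F$ is positively homogeneous in $(a,w)$, and convex and nonincreasing in $w\ge0$. Directly from the definition,

$$F(a,w,e^{-d})\ge\max\{0,a-wd\}\qquad(d\ge0). \tag{3}$$

Other transformations $x_i=T_i(X_i)$ lead to the product $\prod_iT_i(\hat X_i(x_i))^{p_i}$, where $\hat X_i$ interpolates $T_i^{-1}$. Whenever they yield a convex underestimator of $s$, they are covered by the following definition.

**DEFINITION 2.3** *A product overestimator is a concave function $G\ge f$ of the form $G(\lambda)=\prod_ig_i(\lambda_i)$ with $g_i>0$. No smoothness is assumed.*

### 2.3 *An illustrative example*

*Example 2.4* For $s=-x_1x_2$ on $[1,r]^2$, take $Q_1=Q_2=1/2$. At $\lambda=(1/(r+1),0)$ we have $G_w=\sqrt r$ and $V=2r/(r+1)$. The loss is therefore at least $(r+1)/(2\sqrt r)$. Theorem 4.3 shows that this is the exact loss, and that no single variable transformation has a smaller one.

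## 3. Other underestimation techniques

Four ways of extending the technique will be considered.

1. *Expansion.* The term is written as a sum of negative product terms, for example by translating the variables and multiplying out. Each summand is transformed separately, which gives a sum of nonnegative concave products.
2. *Simultaneous transformations.* Several transformed copies of the term are included in the problem. This gives the pointwise minimum of several product overestimators.
3. *Outer transformations.* The overestimator has the form $H(\sum_i\varphi_i(\lambda_i))$ with $H$ monotone. Logarithmic reformulations and monotone functions of a product have this form; see [7,18].
4. *Recursive relaxations.* The factors are combined along a binary tree in which each variable occurs once. Each inner node computes one number, nondecreasing in the numbers of its children. The recursive McCormick overestimator [16,18] is an example.

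## 4. Theoretical comparison with the envelope

### 4.1 *The best single transformation*

Define

$$\sigma(a)=\frac{\sinh(a/2)}{a/2},\qquad \rho=\rho(a_1,\dots,a_n)=\frac{\sigma(A)}{\prod_i\sigma(a_i)^{a_i/A}},\qquad w_i^*=\frac{a_i}{A}.$$

The number $\sigma(A)=(R-1)/(\sqrt R\ln R)$ is the ratio of the logarithmic mean to the geometric mean of $\min|s|$ and $\max|s|$. Two lemmas are needed.

**LEMMA 4.1** *The inequality $G_{w^*}\le\rho V$ holds on the box. If $\lambda_1\ge\dots\ge\lambda_n$, equality holds when $m_k+\ln y_k$ is independent of $k$, where*

$$m_k=\ln(c_k/a_k),\qquad y_k=1+(R-1)\lambda_k .$$

*Proof* Order the variables so that $\lambda$ is nonincreasing. We have $G_{w^*}=\prod_ky_k^{w_k^*}$ and $\sum_kc_k=R-1$. Lemma 2.2 and the weighted arithmetic–geometric mean inequality give

$$V=\frac{\sum_kc_ky_k}{R-1}=\frac{A}{R-1}\sum_kw_k^*e^{m_k}y_k\ge\frac{A}{R-1}\exp\Bigl(\sum_kw_k^*m_k\Bigr)G_{w^*},$$

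with equality in the stated case. Furthermore,

$$m_k=\tfrac12(A_{k-1}+A_k)+\ln\sigma(a_k),\qquad \sum_ka_k(A_{k-1}+A_k)=A^2 .$$

Hence $\sum_kw_k^*m_k=A/2+\sum_kw_k^*\ln\sigma(a_k)$, and the coefficient of $G_{w^*}$ above is $1/\rho$. ■

The lower bound rests on a random point at which Lemma 4.1 is always tight, but whose coordinates are identically distributed. The construction uses a random rotation of a circle, as in systematic sampling [15].

**LEMMA 4.2** *Let $U$ be uniform on $[0,A)$ and let $T=(e^U-1)/(R-1)$. There is a random point $\Lambda$ of the box such that every $\Lambda_k$ has the distribution of $T$ and*

$$\mathbb E\ln V(\Lambda)=A/2-\ln\rho .$$

*Proof* Fix an ordering. Since $e^{m_k}$ is the average of $e^t$ over $[A_{k-1},A_k]$, we have $0<m_1<\dots<m_n<A$. Set

$$z_k=(U-m_k)\bmod A,\qquad \Lambda_k=\frac{e^{z_k}-1}{R-1}.$$

Every $z_k$ is uniform on $[0,A)$, so $\Lambda_k$ is distributed as $T$.

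Let $j$ be the number of indices with $m_k\le U$. Then $z_k=U-m_k$ for $k\le j$ and $z_k=U-m_k+A$ for $k>j$. The coordinates therefore decrease in the order $j+1,\dots,n,1,\dots,j$. For this ordering, the numbers $m_k$ are replaced by

$$m_k'=m_k-A_j\quad(k>j),\qquad m_k'=m_k+A-A_j\quad(k\le j).$$

Thus $m_k'+z_k=U+A-A_j$ for every $k$. By Lemma 4.1,

$$\ln\bigl(\rho V(\Lambda)\bigr)=\ln G_{w^*}(\Lambda)=\sum_kw_k^*z_k .$$

The right-hand side has expectation $A/2$. ■

**THEOREM 4.3** *Under (1), every product overestimator has loss at least $\rho$. This value is attained by the PT with*

$$Q_i=\frac{\operatorname{sgn}(p_i)\ln r_i}{\sum_j|p_j|\ln r_j}, \tag{4}$$

*and by no other PT.*

*Proof* Let $G=\prod_ig_i$ be a product overestimator. Each $g_i$ is positive and concave on $[0,1]$, so $\ln g_i$ is bounded. Concavity of $G$ along the diagonal gives

$$G(t,\dots,t)\ge1+(R-1)t. \tag{5}$$

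Since $\ln G$ is a sum of univariate functions, its expectation depends only on the marginal distributions. Therefore

$$\mathbb E\ln G(\Lambda)=\mathbb E\ln G(T,\dots,T)\ge\mathbb E\,U=A/2 .$$

Lemma 4.2 now gives $\mathbb E\ln(G/V)(\Lambda)\ge\ln\rho$, so $\Gamma(G)\ge\rho$. The powers (4) correspond to $w^*$, and Lemma 4.1 shows that they attain the bound.

If a PT has loss $\rho$, then (5) is an equality for almost all $t$, and by continuity for all $t$. Differentiation at zero gives $\sum_iw_i(e^{a_i/w_i}-1)=R-1$. On the other hand, with $\bar w=\sum_iw_i\le1$, strict convexity gives

$$\sum_iw_i(e^{a_i/w_i}-1)\ge\bar w(e^{A/\bar w}-1)\ge R-1 .$$

Equality requires that all $a_i/w_i$ coincide and that $\bar w=1$. Hence $w=w^*$. ■

Since $\sigma$ is increasing and at least one,

$$\sigma(A)/\sigma(\bar a)\le\rho\le\sigma(A).$$

The optimal loss thus has order $\sqrt R/\ln R$ when $R\to\infty$ with $\bar a$ bounded. The theorem also determines an optimal placement of grid points.

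**COROLLARY 4.4** *Assume (1). Let the interpolation for $x_i$ have $N_i$ steps, and measure the loss on each cell against the envelope on that cell. Over all single variable transformations and all placements of the grid points, the minimum of the largest loss is $\rho(a_1/N_1,\dots,a_n/N_n)$. It is attained by a PT with geometrically spaced grid points.*

*Proof* All cells of a geometric grid have the parameters $a_i/N_i$, so one choice of powers attains the stated value on every cell. Any grid has a cell whose parameters are at least $a_i/N_i$ for all $i$. It remains to show that $\rho$ is nondecreasing in each argument.

The function $\psi(a)=\ln\sigma(a)=\ln\int_{-1/2}^{1/2}e^{at}dt$ is convex and nonnegative, with $\psi(0)=0$. Hence

$$\begin{aligned}A\frac{\partial\ln\rho}{\partial a_k}&=A\psi'(A)-a_k\psi'(a_k)-\psi(a_k)+\sum_i\frac{a_i}{A}\psi(a_i)\\&\ge(A-a_k)\Bigl(\psi'(a_k)-\frac{\psi(a_k)}{A}\Bigr)\ge0 .\qquad■\end{aligned}$$

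For large $R$, expanding the term gains almost nothing, however many summands are used.

**THEOREM 4.5** *Assume (1). Let $G=\sum_jG_j\ge f$ be a finite sum in which each $G_j$ is concave and is a product of nonnegative univariate functions. Then*

$$\Gamma(G)\ge\rho\,e^{-\pi^2/(6A)}.$$

*Proof* Let $\mathbf 1=(1,\dots,1)$ and $\theta_j=G_j(\mathbf 1)/G(\mathbf 1)$. Concavity of the logarithm gives

$$\ln G\ge\sum_{j:\theta_j>0}\theta_j\ln(G_j/\theta_j).$$

If $\theta_j>0$, each factor $g$ of $G_j$ is concave and bounded, with $g(t)\ge tg(1)$ and $g(1)>0$. As $\ln T$ is integrable, so is $\ln g(T)$. Equality of the marginals and concavity of $G_j\ge0$ now give

$$\mathbb E\ln G_j(\Lambda)=\mathbb E\ln G_j(T\mathbf 1)\ge\mathbb E\ln T+\ln G_j(\mathbf 1).$$

Using $G(\mathbf 1)\ge R$ and $RT\ge e^U-1$, we obtain

$$\mathbb E\ln G(\Lambda)\ge\frac A2+\frac1A\int_0^A\ln(1-e^{-u})\,du\ge\frac A2-\frac{\pi^2}{6A}.$$

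The claim follows from Lemma 4.2. ■

### 4.2 *Simultaneous transformations*

We first show that every product overestimator is dominated by some $G_w$ in the interior of the box. The argument is essentially the convexity index argument of Debreu and Koopmans [3]; see also [4] for smooth products.

**LEMMA 4.6** *For every product overestimator $G$ there is a $w\in W$ such that $G\ge G_w$ on $(0,1)^n$.*

*Proof* Let $h_i=\ln g_i$, and suppose first that the $h_i$ are smooth. Concavity of $G$ means that

$$\sum_ih_i''v_i^2+\Bigl(\sum_ih_i'v_i\Bigr)^2\le0\qquad\text{for all }v.$$

In particular $-h_i''\ge h_i'^2$. Choose $v_i=-h_i'/h_i''$, with $v_i=0$ where $h_i'=0$, and put $q_i=h_i'v_i\ge0$. The inequality becomes $(\sum_iq_i)^2\le\sum_iq_i$, so $\sum_iq_i\le1$. Each $q_i$ depends only on $\lambda_i$. Thus the numbers $w_i=\sup q_i$ form a vector in $W$. For $w'>w_i$ we have $w'h_i''+h_i'^2\le0$, so $g_i^{1/w'}$ is concave.

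In general, convolve each $h_i$ with a smooth probability density supported in $[-\varepsilon,\varepsilon]$. The resulting product is a geometric mean of translates of $G$, so it is concave on $(\varepsilon,1-\varepsilon)^n$. The smooth case gives $w^\varepsilon\in W$. Along a sequence $\varepsilon\to0$, these vectors converge to some $w\in W$. Passing to the limit shows that $g_i^{1/w'}$ is concave on $(0,1)$ whenever $w'>w_i$.

Let $\kappa_i=\min\{g_i(0),e^{-a_i}g_i(1)\}$. The product $\prod_i\kappa_i$ is the value of $G/f$ at a vertex, so it is at least one. The one-sided limits of the concave function $g_i$ are at least its endpoint values. Hence

$$g_i(t)\ge\kappa_ie^{F(a_i,w',t)}\qquad(0<t<1).$$

Let $w'$ decrease to $w_i$ and multiply over $i$. ■

Let $G_\infty$ be the pointwise infimum of all product overestimators. It represents the use of all single variable transformations at once. Minimizing $G_w$ at one point amounts to optimizing the exponents in Hölder's inequality, a problem studied for two factors by Bomze [2]. The next theorem determines, up to a factor depending only on $\bar a$, how much is still lost after this optimization.

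**THEOREM 4.7** *Assume (1) and $A\ge e$, and let $\Phi=R^{1/e}/(\ln R)^{1-1/e}$. Then*

$$\tfrac12e^{-(1-1/e)\bar a}\,\Phi\le\Gamma(G_\infty)\le4\Phi .$$

*The upper bound already holds for $\inf_{w\in W}G_w$.*

*Proof* *Lower bound.* Take the interior point $\lambda_k=e^{-d_k}$ with $d_k=A_k+\ln A$. Since $c_k\le a_ke^{A_k}$, we have $V(\lambda)\le\ell(\lambda)\le2$. Put

$$b=\bar a+\ln A,\qquad K=(A+b)/e .$$

Then $e^{K-b}=e^{-(1-1/e)\bar a}\Phi$. By Lemma 4.6, it suffices to prove $\ln G_w(\lambda)\ge K-b$ for all $w\in W$. This is clear if $K<b$, so let $K\ge b$.

With $\theta_k=\min\{1,K/d_k\}$, inequality (3) gives

$$F(a_k,w_k,\lambda_k)\ge\theta_k(a_k-w_kd_k)\ge\theta_ka_k-w_kK .$$

For $t\in[A_{k-1},A_k]$ we have $d_k\le t+b$. Summation therefore yields

$$\ln G_w(\lambda)\ge\int_0^A\min\Bigl\{1,\frac K{t+b}\Bigr\}dt-K=(K-b)+K\ln\frac{A+b}K-K=K-b .$$

*Upper bound.* Fix any $\lambda$, ordered nonincreasingly, and now put

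$$v=V(\lambda)\ge1,\qquad b=\ln(A/v),\qquad K=(A+b)/e .$$

Suppose that $K<1$. Every $G_w$ is at most $R$, and $R/v=e^{eK}/A<e^e/A$. Since $A\ge e$ gives $\Phi\ge e^{1+1/e}/A$, the ratio is at most $e^{e-1-1/e}\Phi<4\Phi$.

Suppose that $K\ge1$. From $b\le\ln A\le A/e$ and $K\le A+b$ it follows that $I=[K-b,A]$ is a subinterval of $[0,A]$. Let $\omega(t)=1/(t+b)$ on $I$ and $\omega=0$ elsewhere. Direct integration gives

$$\int_I\omega\,dt=1,\qquad\int_It\,\omega\,dt=A-K,\qquad\int_I\omega\ln\omega\,dt=-\ln K-\tfrac12 . \tag{6}$$

Choose $w_k=\int_{A_{k-1}}^{A_k}\omega\,dt$, so that $w\in W$. Write $\lambda(t)=\lambda_k$ on $(A_{k-1},A_k]$ and $\mu(t)=\lambda(t)+e^{-t-b}$.

On $I$ we have $1-\lambda+\lambda e^{1/\omega}\le e^{1/\omega}\mu$, and hence $F(1,\omega,\lambda)\le1+\omega\ln\mu$. Outside $I$, $F(1,\omega,\lambda)=1$. Homogeneity and convexity of $F$ give

$$\ln G_w(\lambda)\le\int_0^AF(1,\omega(t),\lambda(t))\,dt\le A+\int_I\omega\ln\mu\,dt . \tag{7}$$

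By Lemma 2.2, $\int_0^A\mu e^t\,dt=(v-1)+Ae^{-b}\le2v$. Jensen's inequality for the density $\omega$ then gives

$$\int_I\omega\ln\frac{\mu e^t}{\omega}\,dt\le\ln(2v). \tag{8}$$

Combining (6)–(8), we obtain

$$\frac{G_w(\lambda)}{v}\le\frac2{\sqrt e}\cdot\frac{e^K}K .$$

The function $e^K/K$ increases for $K\ge1$, and $K\le(A+\ln A)/e$. Thus $e^K/K\le e\Phi$, and the ratio is at most $2\sqrt e\,\Phi<4\Phi$. ■

Many transformations are needed to bring the exponent below $1/2$.

**THEOREM 4.8** *Assume (1) and $A\ge e$. Let $0<\delta<1$ and $\nu=A^2/\sum_ia_i^2$.*

(i) *If $m+1/\delta<e^{2\delta^2\nu}$, then the minimum of any $m$ product overestimators has loss at least $R^{1/2-3\delta}/(1+A)$.*

(ii) *There is a family of at most $(e(1+1/\delta))^n$ PTs whose minimum has loss at most $4R^\delta\Phi$.*

*Proof* (i) Let $d_1,\dots,d_n$ be independent and uniform on $(0,A)$, and put $\lambda_i=e^{-d_i}$. We use Hoeffding's inequality [6]: a sum of independent variables with values in $[0,a_i]$ deviates from its mean by $\delta A$ or more in a given direction with probability at most $e^{-2\delta^2\nu}$.

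By Lemma 4.6 and (3), each of the $m$ overestimators satisfies

$$\ln G(\lambda)\ge\sum_i\max\{0,a_i-w_id_i\}$$

for some fixed $w\in W$. This sum has mean at least $A/2$. Also, $M(t)=a(\{i:d_i\le t\})$ has mean $t$ for $0\le t\le A$.

Apply Hoeffding's inequality to the $m$ sums, and to $M(t)$ at the positive multiples of $\delta A$ in $[0,A]$. By the union bound, there is an outcome for which all $m$ overestimators are at least $R^{1/2-\delta}$, and $M(t)\le t+\delta A$ at these multiples. Since $M$ is nondecreasing and at most $A$, we get $M(t)\le t+2\delta A$ throughout $[0,A]$. The claim follows from (2).

(ii) Let $D=\lceil n/\delta\rceil$, and take all $w'\in W$ whose entries are positive multiples of $1/D$. Their number is $\binom Dn\le(e(1+1/\delta))^n$. For $w\in W$, the vector

$$w_i'=\bigl(\lfloor(1-\delta)w_iD\rfloor+1\bigr)/D$$

belongs to this family. Monotonicity and convexity of $F$ give

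$$F(a_i,w_i',t)\le F(a_i,(1-\delta)w_i,t)\le(1-\delta)F(a_i,w_i,t)+\delta a_i .$$

Hence $G_{w'}\le R^\delta G_w$, and Theorem 4.7 applies. ■

Since $\nu\ge A/\bar a$, any $R^{o(1)}$ transformations still lose $R^{1/2-o(1)}$ when $\bar a$ is bounded. For $-x_1\cdots x_n$ on $[1,r]^n$ with fixed $r>1$, the number of transformations needed for loss at most $R^\gamma$ is $e^{\Theta(n)}$ for every fixed $\gamma\in(1/e,1/2)$.

### 4.3 *Outer transformations and recursive relaxations*

The next proof again compares two distributions with equal marginals. This device is familiar from the theory of threshold functions [17].

**THEOREM 4.9** *Assume (1). Let $G=H(\sum_i\varphi_i(\lambda_i))$ be a concave overestimator of $f$, with $H$ monotone and each $\varphi_i$ continuous on $[0,1]$. Then*

$$\Gamma(G)\ge e^{-2\bar a}R^{1/e}/(1+A).$$

*Proof* Let $U$ be uniform on $[0,A)$ and put $d_k=(A_k-U)\bmod A$. Each $d_k$ is uniform. On the circle of length $A$, the arcs $(A_{k-1},A_k]$ with $d_k\le t$ lie in $[U-\bar a,U+t]$, and they cover $[U,U+t-\bar a]$ if $t\ge\bar a$. Hence $M(t)=a(\{k:d_k\le t\})$ satisfies $|M(t)-t|\le\bar a$ on $[0,A]$.

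Let $D=A-A/e$. Independently of $U$, let $\tau$ have density $1/(t+A/e)$ on $[0,D]$. Define

$$Y_k=\begin{cases}e^{-d_k},&d_k\le D,\\0,&\text{otherwise},\end{cases}\qquad Z_k=\begin{cases}e^{-\tau},&d_k\le\tau+A/e,\\0,&\text{otherwise}.\end{cases}$$

Both $-\ln Y_k$ and $-\ln Z_k$ have density $1/A$ on $[0,D]$ and are otherwise infinite. Therefore $\sum_k\varphi_k(Y_k)$ and $\sum_k\varphi_k(Z_k)$ have the same mean. Since $H$ is monotone, there are values $y$ of $Y$ and $z$ of $Z$ with $G(y)\ge G(z)$.

For every outcome,

$$G(Z)\ge V(Z)\ge e^{-\tau+M(\tau+A/e)}\ge e^{A/e-\bar a}.$$

Finally, $V(y)\le(1+A)e^{\bar a}$ by (2) and the monotonicity of $V$. ■

For recursive relaxations we use a two-point exchange, in the manner of the fooling set arguments of communication complexity [8].

**THEOREM 4.10** *Under (1), every concave overestimator of $f$ obtained by a recursive relaxation as in Section 3 has loss at least $\frac12e^{-\bar a}R^{1/6}$.*

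*Proof* The claim is trivial if $\bar a>2A/3$. Otherwise, give a node with leaf set $L$ the weight $a(L)$. Descend from the root to the heavier child until the weight is at most $2A/3$. The resulting set $L$ has $\alpha=a(L)\ge A/3$ and $\beta=A-\alpha\ge A/3$. The overestimator $G$ depends on the variables in $L$ only through a number $\varphi(\lambda_L)$, and it is nondecreasing in that number.

Choose $S\subseteq L$ greedily so that $\eta=a(S)$ lies in $[A/6-\bar a,A/6]$. Let $\xi\in[0,1]^L$ have all entries $e^{-\alpha}$, and let $\zeta$ be the indicator vector of $S$.

If $\varphi(\xi)\ge\varphi(\zeta)$, set the coordinates outside $L$ to zero. Then $G(\xi,0)\ge G(\zeta,0)\ge e^\eta$, whereas $V(\xi,0)\le2$. This gives the claim.

Otherwise, set the coordinates outside $L$ to $e^{-\alpha}$, and call this vector $u$. Then

$$G(\zeta,u)\ge G(\xi,u)\ge V(\xi,u)\ge e^\beta,\qquad V(\zeta,u)\le e^\eta+e^{\eta+\beta-\alpha}.$$

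The loss is at least $1/(e^{\eta-\beta}+e^{\eta-\alpha})\ge\frac12e^{A/6}$. ■

### 4.4 *Powers between zero and one*

If (1) fails, the envelope can exceed $V$. Let $r_*=\max\{r_i:0<p_i<1\}$, and let

$$\mathcal S(r)=\max_{0\le t\le1}\frac{1-t+tr}{r^t}$$

be Specht's ratio [19]. It is nondecreasing for $r\ge1$ and satisfies $1\le\mathcal S(r)\le r$.

**THEOREM 4.11** *If some powers lie in $(0,1)$, then $V\le C\le\mathcal S(r_*)V$. The lower bounds on the loss in Sections 4.1–4.3 remain valid after division by $\mathcal S(r_*)$. If $\ln r_*\le A$, the powers (4) are admissible and have loss at most $\rho$.*

*Proof* Fix an ordering and let $\kappa=\max f/\ell$. The function $f-\kappa\ell$ has maximum zero. It is convex in each coordinate with $p_i\notin(0,1)$, so it has a maximizer $\lambda$ at which all these coordinates are $0$ or $1$.

Let $J=\{i:0<\lambda_i<1\}$. Multiplying the $x_i$, $i\in J$, by $1+\varepsilon$ changes $\ell$ affinely in $\varepsilon$ and multiplies $f$ by $(1+\varepsilon)^{\sum_Jp_i}$. The second-order condition for a maximum gives $\sum_Jp_i\le1$. For $i\in J$,

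$$(1-\lambda_i+\lambda_ir_i)^{p_i}\le\mathcal S(r_*)^{p_i}e^{a_i\lambda_i}.$$

Together with Jensen's inequality and Lemma 2.2, this gives

$$f(\lambda)\le\mathcal S(r_*)e^{\sum_ia_i\lambda_i}\le\mathcal S(r_*)V(\lambda)\le\mathcal S(r_*)\ell(\lambda).$$

Thus $\kappa\le\mathcal S(r_*)$ for every ordering, and $C\le\mathcal S(r_*)V$.

The earlier lower bounds were proved for $\sup G/V$, and their proofs used (1) only to identify $V$ with $C$. Finally, $\ln r_*\le A$ ensures $Q_i\le1$ in (4), and Lemma 4.1 gives $G_{w^*}\le\rho V\le\rho C$. ■

## 5. Numerical illustrations

### 5.1 *A bivariate term*

*Example 5.1* The term $-x^{0.7}y$ on $[1,9]^2$ was considered in [14, Example 5.3]. Formula (4) gives $Q_x=Q_y=1/1.7$, which differs from both choices examined there. By Theorem 4.11, its loss is at most $\rho\approx1.451$. Since one power lies in $(0,1)$, exact optimality is not claimed.

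### 5.2 *A multivariate term*

*Example 5.2* For $-x_1\cdots x_n$ on $[1,r]^n$, the optimal powers are $Q_i=1/n$, and

$$\rho=\frac{r^n-1}{n(r-1)r^{(n-1)/2}}.$$

Table 1 gives the values from Corollary 4.4 for $n=5$ and $r=100$. This is the product in [14, Example 5.5] with its sign reversed.

Table 1. Smallest possible loss for Example 5.2 with $N$ steps per variable.

| $N$ | 1 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| Loss | 2020.2 | 22.22 | 2.92 | 1.36 | 1.08 |

One linear constraint is enough to turn this loss into an error in the lower bound. Consider

$$\begin{aligned}\text{minimize}\quad&-x_1x_2x_3x_4x_5,\\\text{subject to}\quad&1+\sum_{k=1}^5100^{k-1}(x_k-1)\le5,\qquad1\le x_k\le100 .\end{aligned}$$

The constraint is $\ell\le5$. The optimal value is $-5$, attained at $(5,1,1,1,1)$, and the convex envelope gives this value exactly. The PT with $Q_i=1/5$ gives $-5\rho\approx-10101$, because equality in Lemma 4.1 holds at a point with $\ell=5$.

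Other transformations may do better on this particular problem. By the proof of Theorem 4.3, however, each of them loses at least the factor $\rho$ after a suitable cyclic shift of the coefficients and a change of the right-hand side.

### 5.3 *Remarks on the scope of the results*

The loss is a worst-case relative measure. The theorems make no claim about the average error or the largest absolute error.

The bounds in Theorems 4.9 and 4.10 are not claimed to be sharp. Theorem 4.10 does not apply to composite relaxations [5], which pass several estimators of each factor to the next operation. Positive lower bounds on the variables are needed throughout; for monomials with at most one positive lower bound, see [9].

## 6. Conclusions

For a negative signomial term on a positive box, with no power in $(0,1)$, no single variable transformation has a smaller loss than the PT with the powers (4). When the individual factors have bounded ranges, this loss still has order $\sqrt R/\ln R$. Expanding the term into negative products improves it by at most a factor tending to one. Using all transformations simultaneously reduces it to order $R^{1/e}/(\ln R)^{1-1/e}$, and no further. In the same setting, the outer transformations and recursive relaxations of Section 3 also lose a fixed power of $R$. Their exact exponents remain open.

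## References

[1] W. Adams, A. Gupte, and Y. Xu, *Error bounds for monomial convexification in polynomial optimization*, Math. Program. 175 (2019), pp. 355–393.

[2] I.M. Bomze, *On minimal Hölder gaps and Shannon entropy balance*, Port. Math. 75 (2018), pp. 1–10.

[3] G. Debreu and T.C. Koopmans, *Additively decomposed quasiconvex functions*, Math. Program. 24 (1982), pp. 1–38.

[4] C.E. Gounaris and C.A. Floudas, *Convexity of products of univariate functions and convexification transformations for geometric programming*, J. Optim. Theory Appl. 138 (2008), pp. 407–427.

[5] T. He and M. Tawarmalani, *A new framework to relax composite functions in nonlinear programs*, Math. Program. 190 (2021), pp. 427–466.

[6] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. 58 (1963), pp. 13–30.

[7] A. Khajavirad, J.J. Michalek, and N.V. Sahinidis, *Relaxations of factorable functions with convex-transformable intermediates*, Math. Program. 144 (2014), pp. 107–140.

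[8] E. Kushilevitz and N. Nisan, *Communication Complexity*, Cambridge University Press, 1997.

[9] J. Lee, D. Skipper, and E. Speakman, *On the convex hull of the graph of a simple monomial*, arXiv:2605.01493, 2026.

[10] L. Lovász, *Submodular functions and convexity*, in *Mathematical Programming: The State of the Art*, Springer, Berlin, 1983, pp. 235–257.

[11] H.C. Lu and L. Yao, *Efficient convexification strategy for generalized geometric programming problems*, INFORMS J. Comput. 31 (2019), pp. 226–234.

[12] J. Luedtke, M. Namazifar, and J. Linderoth, *Some results on the strength of relaxations of multilinear functions*, Math. Program. 136 (2012), pp. 325–351.

[13] A. Lundell, J. Westerlund, and T. Westerlund, *Some transformation techniques with applications in global optimization*, J. Global Optim. 43 (2009), pp. 391–405.

[14] A. Lundell and T. Westerlund, *Convex underestimation strategies for signomial functions*, Optim. Methods Softw. 24 (2009), pp. 505–522.

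[15] W.G. Madow, *On the theory of systematic sampling, II*, Ann. Math. Statist. 20 (1949), pp. 333–354.

[16] G.P. McCormick, *Computability of global solutions to factorable nonconvex programs: Part I*, Math. Program. 10 (1976), pp. 147–175.

[17] S. Muroga, *Threshold Logic and Its Applications*, Wiley, New York, 1971.

[18] H.S. Ryoo and N.V. Sahinidis, *Analysis of bounds for multilinear functions*, J. Global Optim. 19 (2001), pp. 403–424.

[19] W. Specht, *Zur Theorie der elementaren Mittel*, Math. Z. 74 (1960), pp. 91–98.

[20] M. Tawarmalani, J.-P.P. Richard, and C. Xiong, *Explicit convex and concave envelopes through polyhedral subdivisions*, Math. Program. 138 (2013), pp. 531–577.
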